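\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[textwidth=16cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\ten}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\ten{X}}
\newcommand{\Y}{\ten{Y}}
\newcommand{\Z}{\ten{Z}}
\newcommand{\U}{\ten{U}}
\newcommand{\V}{\ten{V}}
\newcommand{\W}{\ten{W}}
\newcommand{\D}{\ten{D}}
\newcommand{\G}{\ten{G}}
\newcommand{\Q}{\ten{Q}}
\newcommand{\Id}{\ten{I}}
\newcommand{\Ew}{\ten{E}_{\omega}}
\newcommand{\Mr}{\ten{M}_{\mathbf r}}
\newcommand{\Mle}{\ten{M}_{\le\mathbf r}}
\newcommand{\Hr}{H_{\mathbf r}}
\newcommand{\ep}{\epsilon_0}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof of the Riemannian Conjugate Gradient Method
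for Third-Order Tensor Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}
Song, Wang and Ng showed that a restarted Riemannian conjugate gradient method
recovers a third-order tensor of low transformed multi-rank from sampled entries
at a linear rate. We give a short proof of their theorem. Each step of the method
is an orthogonal projection of the Gauss--Newton step, and the first restarting
condition bounds what the projection loses. Hence no estimate of the stepsize or
of the orthogonalization weight is needed, and the search direction is never
expanded in past gradients. The proof also shows that the error contracts at every
iteration, even without the second restarting condition. The sample size bounds
for both initializations are derived as well.

\vspace{2mm}\noindent\textbf{Keywords:} tensor completion, fixed rank manifold,
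conjugate gradient method, Gauss--Newton step

\vspace{2mm}\noindent\textbf{AMS Subject Classifications 2020:} 15A69, 15A83, 65K05

\section{Introduction}

Suppose that a tensor $\X\in\R^{n_1\times n_2\times n_3}$ of known rank
$\mathbf r$ is observed on a list $\Omega=(\omega_1,\dots,\omega_m)$ of positions,
possibly with repetitions. Let $\Ew$ be the tensor whose only nonzero entry is a
$1$ at position $\omega$. One tries to recover $\X$ by solving
\begin{equation}\label{model}
\min_{\Z}\ \tfrac12\ip{\Z-\X}{R_\Omega(\Z-\X)}\quad\text{s.t.}\quad
\operatorname{rank}(\Z)=\mathbf r,
\qquad\text{where}\quad
R_\Omega(\Z)=\sum_{j=1}^m\Z_{\omega_j}\ten{E}_{\omega_j}.
\end{equation}
The case $n_3=1$ is matrix completion \cite{CR,Gross,Recht}.

Riemannian conjugate gradient methods for such problems were developed by
Vandereycken \cite{Van} for matrices and by Kressner et al.\ \cite{KSV} for the
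Tucker rank. Wei et al.\ \cite{Wei1,Wei2} introduced a restarted variant for
matrices and proved recovery guarantees for it. Song, Wang and Ng \cite{SWN}
extended these guarantees to the transformed multi-rank, which comes from the
tensor products of \cite{KM,KKA}. Their main theorem \cite[Theorem 3.7]{SWN} gives
an explicit linear rate near $\X$. From it they obtain sample size bounds for two
initializations \cite[Theorems 4.5 and 4.10]{SWN}. Recently, Cai et al.\ \cite{CLY}
obtained nearly optimal sample sizes in the matrix case for the Riemannian gradient
and Gauss--Newton methods with a different initialization.

The only earlier proof of the main theorem that we know is the one in \cite{SWN},
which follows \cite{Wei2}. It bounds the stepsize and the orthogonalization weight,
treating steps with and without a restart separately. It then writes the search
direction as a sum over all past gradients. This gives a recursion involving all
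past errors, which is solved by a further lemma.

\subsection{The Contribution}

We replace these steps by one observation. In the inner product defined by the
samples, the step of the algorithm is the orthogonal projection of the Gauss--Newton
step onto the new search direction. If we add its projection onto the old direction,
we do at least as well as a gradient step. The size of this missing projection is
what the first restarting condition tests. This is Lemma~\ref{cg}.

The result is Theorem~\ref{main}. It implies the theorem of Song, Wang and Ng with
its original constants (Theorem~\ref{swn}), and it gives a contraction at every
step. For the parameters $k_1=0.1$, $k_2=1$, $\ep=0.01$ considered in \cite{SWN},
the guaranteed rate improves from about $0.74$ to $0.22$. We also prove both sample
size bounds. For the resampled initialization we need neither the asymmetric isometry
property nor the alignment of singular vectors in \cite[Lemmas 4.6 and 4.7]{SWN}.
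The only results used without proof are the Eckart--Young--Mirsky theorem, Weyl's
inequality and, for Section~4, the matrix Bernstein inequality.

Several ingredients are known, and we reprove them in the form needed.
Lemma~\ref{geo}(i),(ii) and the bound on $B$ in Lemma~\ref{gn} are versions of
\cite[Lemmas 4.1 and 4.2]{Wei2}. A bound like Lemma~\ref{geo}(iii) is
\cite[Proposition 4.1]{OGA}. The accuracy of the Gauss--Newton step underlies
\cite{LHLZ,CLY}. Comparing conjugate gradient and gradient steps in the energy norm
is classical for linear systems, see \cite{KL}. Lemma~\ref{prob}(i)--(iii) are
standard estimates as in \cite{Gross,Recht}, and testing fresh samples on a single
fixed error, as in part (iv), is the device of the golfing scheme \cite{Gross}.

Section 2 fixes the notation. Section 3 proves convergence, Section 4 treats the two
initializations, and Section 5 concludes. All lemmas are proved in Section 6.

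\section{Preliminaries}

\subsection{Tensors}

Let $(c_{kj})$ be the orthogonal matrix of the discrete cosine transform of order
$n_3$. Its entries satisfy $c_{kj}^2\le2/n_3$. For a tensor $\Z$ with $n_3$ frontal
slices, let $\overline{\Z}$ be the block diagonal matrix whose $k$-th block is
$\sum_jc_{kj}\Z(:,:,j)$. The map $\Z\mapsto\overline{\Z}$ preserves the Frobenius
inner product. The t$_c$-product \cite{KKA}, written here as $\Y\Z$, is the product
of these matrices. The transpose, the identity $\Id$, the pseudoinverse $\Z^\dagger$,
the singular values and the spectral norm $\|\Z\|$ are also defined through
$\overline{\Z}$. Thus tensors obey the usual rules of matrix algebra. For a linear
map acting on tensors, $\|\cdot\|$ is the operator norm induced by $\|\cdot\|_F$.

The \emph{transformed multi-rank} of $\Z$ is the list of the ranks of its blocks.
Throughout, $\X\ne0$ has multi-rank $\mathbf r=(r_1,\dots,r_{n_3})$, and
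\begin{gather*}
r=\max_kr_k,\qquad \sigma=\sigma_{\min}(\X)=1/\|\X^\dagger\|,\qquad
\kappa=\|\X\|/\sigma,\\
n=\max\{n_1,n_2,n_3\}\ge2,\qquad n_{(1)}=\max\{n_1,n_2\},\qquad
n_{(2)}=\min\{n_1,n_2\}.
\end{gather*}
A tensor of multi-rank $\mathbf r$ has a skinny t$_c$-SVD $\U\ten{S}\V^T$, computed
block by block. The $k$-th blocks of $\U\in\R^{n_1\times r\times n_3}$ and
$\V\in\R^{n_2\times r\times n_3}$ consist of $r_k$ orthonormal columns followed by
zero columns. We write $\U^{[i]}=\U(i,:,:)$.

\begin{definition}\label{inc}
The tensor $\U\ten{S}\V^T$ is \emph{$\mu$-incoherent} if
$\|\U^{[i]}\|_F^2\le\mu rn_3/n_1$ and $\|\V^{[j]}\|_F^2\le\mu rn_3/n_2$ for all $i,j$.
\end{definition}

This is \cite[Definition 2.10]{SWN}, since the column basis used there satisfies
$\|\U^T\vec e_i\|_F^2=\|\U^{[i]}\|_F^2/n_3$.

\subsection{Manifolds}

Let $\Mr$ and $\Mle$ be the sets of tensors of multi-rank equal to $\mathbf r$ and
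at most $\mathbf r$. The tangent space at $\Y\in\Mr$ and the orthogonal projection
onto it are
\[
T_\Y=\{\Y\ten{K}+\ten{L}\Y\},\qquad
P_\Y\Z=\Z-(\Id-\Y\Y^\dagger)\Z(\Id-\Y^\dagger\Y),
\]
where $\ten{K}$ and $\ten{L}$ are arbitrary. The retraction $\Hr$ keeps the $r_k$
largest singular values in the $k$-th block. By the Eckart--Young--Mirsky theorem,
$\Hr(\W)$ is a point of $\Mle$ nearest to $\W$, in both the Frobenius and the
spectral norm. By Weyl's inequality, a perturbation moves each singular value by at
most its spectral norm. Hence
\begin{equation}\label{weyl}
\Y\in\Mle,\ \ \|\X-\Y\|_F<\sigma\quad\Longrightarrow\quad
\Y\in\Mr,\ \ \|\Y^\dagger\|\le\frac1{\sigma-\|\X-\Y\|_F}.
\end{equation}

\section{The Convergence Analysis}

\subsection{The Sampling Operator}

In this section $\Omega$ is fixed. Put
\[
p=\frac m{n_1n_2n_3},\qquad A=p^{-1}R_\Omega,\qquad \|\Z\|_A=\ip{\Z}{A\Z}^{1/2}.
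\]
The operator $A$ is diagonal, and its diagonal entries are nonnegative with mean $1$.
So $\|A\|\ge1$, and
\begin{equation}\label{crude}
\max\{\|\Z\|_F,\|\Z\|_A\}\le\|A\|^{1/2}\|\Z\|_F.
\end{equation}
We will use the following two conditions, the second for a tensor $\Y\in\Mle$:
\begin{gather}
\|P_\X-P_\X AP_\X\|\le\ep,\label{rip}\\
\|A\|^{1/2}\|\X-\Y\|_F\le\frac{\ep\,\sigma}{3(1+\ep)}.\label{ball}
\end{gather}

\subsection{The Algorithm}

Algorithm~\ref{rcg} is \cite[Algorithm 2]{SWN}, where we write $P_l=P_{\X_l}$.

\begin{algorithm}[ht]
\caption{Tensor Riemannian conjugate gradient method}\label{rcg}
\textbf{Input:} $\X_0$, and $\Q_{-1}=0$.\\
\textbf{for} $l=0,1,\dots$ \textbf{do}\\
\hspace*{1em}1: $\G_l=R_\Omega(\X-\X_l)$;\\
\hspace*{1em}2: $\beta_l=-\ip{P_l\G_l}{R_\Omega P_l\Q_{l-1}}\big/
\ip{P_l\Q_{l-1}}{R_\Omega P_l\Q_{l-1}}$, or $\beta_l=0$ at a restart;\\
\hspace*{1em}3: $\Q_l=P_l\G_l+\beta_lP_l\Q_{l-1}$;\\
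\hspace*{1em}4: $\alpha_l=\ip{P_l\G_l}{\Q_l}\big/\ip{\Q_l}{R_\Omega\Q_l}$;\\
\hspace*{1em}5: $\X_{l+1}=\Hr(\X_l+\alpha_l\Q_l)$.\\
\textbf{end for}
\end{algorithm}

Given $k_1,k_2\ge0$, a restart takes place unless $P_l\Q_{l-1}\neq0$ and
\begin{equation}\label{restart}
|\ip{P_l\G_l}{P_l\Q_{l-1}}|\le k_1\|P_l\G_l\|_F\|P_l\Q_{l-1}\|_F,\qquad
\|P_l\G_l\|_F\le k_2\|P_l\Q_{l-1}\|_F.
\end{equation}
If $P_l\G_l=0$, the algorithm stops and we set $\X_j=\X_l$ for $j>l$.

The analysis rests on three lemmas, proved in Section~\ref{app}. The first says that
$\Mr$ is flat to first order.

\begin{lemma}\label{geo}
Let $\Y\in\Mr$, $\D=\X-\Y$ and $\Z\in T_\Y$. Then
\begin{enumerate}
\item[(i)] $\|\D-P_\Y\D\|_F\le\|\X^\dagger\|\,\|\D\|_F^2$;
\item[(ii)] $\|\Z-P_\X\Z\|_F\le\sqrt2\,\|\Y^\dagger\|\,\|\D\|_F\|\Z\|_F$;
\item[(iii)] $\|\Y+\Z-\Hr(\Y+\Z)\|_F\le\|\Y^\dagger\|\,\|\Z\|_F^2$.
\end{enumerate}
\end{lemma}

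The second says that the Gauss--Newton step almost reaches $\X$.

\begin{lemma}\label{gn}
Suppose that \eqref{rip} and \eqref{ball} hold with $0<\ep\le1/12$, and let
$\D=\X-\Y$. Then $\Y\in\Mr$ and $\|\Y^\dagger\|\,\|\D\|_F\le\ep/3$. The self-adjoint
operator $B=P_\Y A$ on $T_\Y$ and the Gauss--Newton step $h=B^{-1}P_\Y A\D$ satisfy
\[
\|B-I\|\le2\ep,\qquad\|\D-h\|_F\le\ep\|\D\|_F.
\]
\end{lemma}

The third describes one conjugate gradient step for a linear system $Bh=g$, with an
arbitrary old direction $d$.

\begin{lemma}\label{cg}
Let $B$ be a self-adjoint operator on a Euclidean space with norm $|\cdot|$. Suppose
that $\|B-I\|\le\delta<1$, and put $\lambda=\sqrt{(1+\delta)/(1-\delta)}$. Let
$g=Bh\notin\R d$ and $|\ip gd|\le c|g||d|$, where $c\ge0$. Define
\[
q=g-\frac{\ip g{Bd}}{\ip d{Bd}}\,d\quad(q=g\text{ if }d=0),\qquad
s=\frac{\ip gq}{\ip q{Bq}}\,q.
\]
Then
\[
|q|\le\lambda|g|,\qquad|s|\le\lambda|h|,\qquad
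|h-s|\le\delta\lambda|h|+\frac{c\,|g|}{1-\delta}.
\]
\end{lemma}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\ep>0$ and $k_1+12\ep<1$. Suppose that \eqref{rip} holds and that
$\Y=\X_0\in\Mle$ satisfies \eqref{ball}. Then Algorithm~\ref{rcg} is well defined.
The errors $e_l=\|\X_l-\X\|_F$, with $e_{-1}=0$, satisfy
\begin{equation}\label{rec}
e_{l+1}\le(k_1+12\ep)\,e_l\qquad\text{and}\qquad
e_{l+1}\le5\ep\,e_l+2k_1k_2\,e_{l-1}\qquad(l\ge0).
\end{equation}
The first inequality remains true if the second condition in \eqref{restart} is
dropped.
\end{theorem}

\begin{proof}
We may replace $R_\Omega$ by $A$ in the algorithm. This divides $\G_l$ and $\Q_l$ by
$p$ and multiplies $\alpha_l$ by $p$, so it changes neither the restarts nor the
iterates.

We use induction on $l$. By the induction hypothesis $e_l\le\dots\le e_0$, so
Lemma~\ref{gn} applies to $\X_0,\dots,\X_l$. Let $h_l$ be the Gauss--Newton step at
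$\X_l$ and let $g_l=P_l\G_l=Bh_l$. If $g_l=0$, then $e_l\le\ep e_l$, so $\X_l=\X$ and
we are done. Otherwise we apply Lemma~\ref{cg} on $T_{\X_l}$ with $\delta=2\ep$. At a
restart we take $d=0$ and $c=0$. At any other step we take $d=P_l\Q_{l-1}$ and
$c=k_1$, and $g_l\notin\R d$ because $k_1<1$. In both cases $q=\Q_l$ and
$s=\alpha_l\Q_l$.

Since $\ep<1/12$, we have $\lambda\le6/5$,
$\ \lambda\|h_l\|_F\le\frac65(1+\ep)e_l\le1.3\,e_l$, and
\begin{equation}\label{ul}
u_l:=\frac{\|g_l\|_F}{1-2\ep}\le\frac{(1+2\ep)(1+\ep)}{1-2\ep}\,e_l\le(1+7\ep)\,e_l.
\end{equation}
Lemmas~\ref{gn}, \ref{cg} and \ref{geo}(iii) bound the three terms below in turn:
\begin{align}
e_{l+1}&\le\|\X-\X_l-h_l\|_F+\|h_l-s\|_F+\|\X_l+s-\X_{l+1}\|_F\nonumber\\
&\le\ep e_l+(2.6\,\ep e_l+c\,u_l)+\|\X_l^\dagger\|(1.3\,e_l)^2
\ \le\ 5\ep e_l+c\,u_l.\label{step}
\end{align}
The last inequality uses $\|\X_l^\dagger\|e_l\le\ep/3$. Now \eqref{ul} and
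\eqref{step} give the first part of \eqref{rec}, and at a restart they give the
second. At any other step $l\ge1$, and the second condition in \eqref{restart} and
Lemma~\ref{cg} at step $l-1$ give
$\|g_l\|_F\le k_2\|\Q_{l-1}\|_F\le\frac65k_2\|g_{l-1}\|_F$. Hence
\[
u_l\le\tfrac65k_2u_{l-1}\le\tfrac65\cdot\tfrac{19}{12}\,k_2e_{l-1}\le2k_2e_{l-1},
\]
and \eqref{step} gives the second part of \eqref{rec}.
\end{proof}

The theorem of Song, Wang and Ng follows by comparing constants.

\begin{theorem}[{\cite[Theorem 3.7]{SWN}}]\label{swn}
Let $\beta>1$, $\ep>0$ and $\Delta=(1-4\ep)-k_1(1+4\ep)>0$. Suppose that
\eqref{rip} holds, that $\X_0\in\Mr$, and that
\begin{equation}\label{orig}
\|R_\Omega\|\le\frac{10}3\beta\log n,\qquad
\frac{\|\X_0-\X\|_F}{\sigma}\le\frac{3p^{1/2}\ep}{20\beta(1+\ep)\log n}.
\end{equation}
Suppose also that $\gamma_1+\gamma_2<1$, where
\[
\gamma_1=\frac{18\ep-10k_1\ep(1+4\ep)}{\Delta}+\frac{4k_2\ep+k_1k_2}{1-4\ep},\qquad
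\gamma_2=\frac{8k_2\ep+2k_1k_2}{1-4\ep}.
\]
Then $v_{cg}=\frac12\big(\gamma_1+\sqrt{\gamma_1^2+4\gamma_2}\big)<1$, and
$\|\X_l-\X\|_F\le v_{cg}^l\|\X_0-\X\|_F$ for all $l\ge0$.
\end{theorem}

\begin{proof}
Put $\Lambda=\frac{10}3\beta\log n>\frac94$. By \eqref{orig},
$\|A\|^{1/2}e_0\le\ep\sigma/(2\sqrt\Lambda(1+\ep))$, so $\X_0$ satisfies \eqref{ball}.
Next, $0<\Delta<1$, $\gamma_2\ge2k_1k_2$, and
\begin{equation}\label{gam}
\gamma_1=10\ep+\frac{8\ep(1+5\ep)}\Delta+\frac{\gamma_2}2\ \ge\ 5\ep.
\end{equation}
As $\gamma_1<1$, we get $\Delta>8\ep$ and hence $k_1+12\ep<1$. Theorem~\ref{main} now
gives $e_1\le\gamma_1e_0$ and $e_{l+1}\le\gamma_1e_l+\gamma_2e_{l-1}$. Since
$v_{cg}\ge\gamma_1$ and $v_{cg}^2=\gamma_1v_{cg}+\gamma_2$, induction gives
$e_l\le v_{cg}^le_0$. Finally, $v_{cg}\ge1$ would imply
$v_{cg}=\gamma_1+\gamma_2/v_{cg}\le\gamma_1+\gamma_2<1$.
\end{proof}

\begin{remark}
The condition $\Delta>0$ is implicit in \cite{SWN}, where the proof of Lemma 3.6 uses
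it. Without it, $k_1=1$, $k_2=0$ and a small $\ep$ would give $v_{cg}=0$. The special
cases listed in \cite[Theorem 3.7]{SWN} can be read from the formulas. If $k_1=k_2=0$,
then $v_{cg}=18\ep/(1-4\ep)$. By \eqref{gam}, the sum $\gamma_1+\gamma_2$ increases
with $\ep$ and tends to $3k_1k_2$ as $\ep\to0$. It is below $0.64$ for $k_1=0.1$,
$k_2=1$ and $\ep\le0.01$.
\end{remark}

\section{The Initialization}

From now on the positions in $\Omega$ are independent and uniformly distributed. As
in \cite{SWN}, we assume that $\X$ is $\mu_0$-incoherent and that
\begin{equation}\label{joint}
\|\X\|_\infty:=\max_\omega|\X_\omega|\le\mu_1\sqrt{\frac r{n_1n_2n_3}}\,\|\X\|.
\end{equation}
Since $\|\X\|\le\|\X\|_F$, this forces $\mu_1r\ge1$. We fix $\beta>1$ and $\ep>0$
with $k_1+12\ep<1$, and we put $N=n_{(1)}n_3$. The letter $C$ denotes a sufficiently
large absolute constant. By Theorem~\ref{main}, it is enough to verify \eqref{rip} and
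\begin{equation}\label{goal}
\|A\|^{1/2}\|\X_0-\X\|_F\le\ep\sigma/4.
\end{equation}
One lemma collects the probabilistic estimates.

\begin{lemma}\label{prob}
Let $\eta=8\beta N(\log N)/m$, and suppose that $\eta\le1$ and $8\mu_0r\eta\le1$. Let
$\Y\in\Mr$ be a fixed $2\mu_0$-incoherent tensor. Each of the following holds with
probability at least $1-N^{-\beta}$:
\begin{enumerate}
\item[(i)] $\|A\|\le3\max\{1,n_{(2)}\eta\}$;
\item[(ii)] $\|P_\X-P_\X AP_\X\|\le6\sqrt{\mu_0r\eta}$;
\item[(iii)] $\|\Hr(A\X)-\X\|_F\le6\mu_1r\kappa\sigma\sqrt\eta$;
\item[(iv)] $\|P_\Y(A-I)(\X-\Y)\|_F\le6\sqrt{\mu_0r\eta}\,\|\X-\Y\|_F$.
\end{enumerate}
\end{lemma}

\subsection{Hard Thresholding}

\begin{theorem}\label{hard}
Let $\X_0=\Hr(p^{-1}R_\Omega\X)$. Suppose that $p\le8\beta\log n$ and
\[
m\ge C\max\Big\{\frac{\mu_0r}{\ep^2},\ \frac{\mu_1r\kappa\sqrt{n_{(2)}}}{\ep}\Big\}
\,\beta N\log N.
\]
Then, with probability at least $1-3N^{-\beta}$, the iterates of
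Algorithm~\ref{rcg} satisfy \eqref{rec} and so converge linearly to $\X$.
\end{theorem}

\begin{proof}
Lemma~\ref{prob}(ii) gives \eqref{rip}. Since $n_{(2)}\eta=8\beta(\log N)/p\ge1$,
parts (i) and (iii) bound the left side of \eqref{goal} by
$11\mu_1r\kappa\sqrt{n_{(2)}}\,\eta\sigma\le\ep\sigma/4$.
\end{proof}

This gives \cite[Theorem 4.5]{SWN}, with the second term of the maximum smaller by a
factor of order $\sqrt{\beta\log n}$. The condition on $p$ holds whenever
$m\le n_1n_2n_3$. It is implicit in \cite{SWN}, because the proof there relies on
\eqref{orig} and $p\le\|R_\Omega\|$.

\subsection{Resampling and Trimming}

Let $\tau_a=\sqrt{\mu_0rn_3/n_a}$ for $a=1,2$. For $\Z\in\Mr$ with skinny t$_c$-SVD
$\U\ten{S}\V^T$, define $\operatorname{trim}(\Z)=\U_*\ten{S}\V_*^T$. Here $\U_*$ is
obtained from $\U$ by rescaling every slice $\U^{[i]}$ of Frobenius norm greater than
$\tau_1$ to norm $\tau_1$, and $\V_*$ is obtained from $\V$ in the same way with
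$\tau_2$.

\begin{algorithm}[ht]
\caption{Initialization by resampling and trimming}\label{init}
Split $\Omega$ into consecutive groups $\Omega_0,\dots,\Omega_L$ of size $\hat m$, and
put $A_j=\frac{n_1n_2n_3}{\hat m}R_{\Omega_j}$.\\
Set $\Z_0=\Hr(A_0\X)$.\\
\textbf{for} $j=0,\dots,L-1$ \textbf{do}\\
\hspace*{1em}1: $\Y_j=\operatorname{trim}(\Z_j)$;\\
\hspace*{1em}2: $\Z_{j+1}=\Hr\big(\Y_j+P_{\Y_j}A_{j+1}(\X-\Y_j)\big)$.\\
\textbf{end for}\\
\textbf{Output:} $\X_0=\Z_L$.
\end{algorithm}

This is \cite[Algorithms 3 and 4]{SWN} with two normalizations made explicit. The
factor in $\Z_0$ is printed there as $\hat m/n^3$, and we use the unbiased factor.
The trimming level is printed as $\sqrt{\mu r/n_a}$, and we take $\mu=\mu_0n_3$. This
is the level that the factors of $\X$ satisfy, as the proof of
\cite[Lemma 4.8]{SWN} requires.

\begin{lemma}\label{trim}
Let $\Z\in\Mle$ and $\|\Z-\X\|_F\le\sigma/5$. Then $\Y=\operatorname{trim}(\Z)$ lies
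in $\Mr$, is $2\mu_0$-incoherent, and satisfies $\|\Y-\X\|_F\le4\kappa\|\Z-\X\|_F$.
\end{lemma}

\begin{theorem}\label{resample}
Let $\X_0$ be the output of Algorithm~\ref{init}, where $m=(L+1)\hat m$ and
\[
2^L\ge\frac{n^{3/2}}{32\ep},\qquad
\hat m\ge C\max\Big\{\frac{\mu_0r\kappa^2}{\ep^2},\ \mu_1^2r^2\kappa^6\Big\}
\,\beta N\log N.
\]
Then, with probability at least $1-(L+2)N^{-\beta}$, the iterates of
Algorithm~\ref{rcg} satisfy \eqref{rec} and so converge linearly to $\X$.
\end{theorem}

\begin{proof}
We use Lemma~\ref{prob} a total of $L+2$ times. Part (ii) for $\Omega$ gives
\eqref{rip}. Put $\rho_j=\|\Z_j-\X\|_F$. Part (iii) for $\Omega_0$ gives
$\rho_0\le\sigma/(128\kappa^2)$.

Suppose that $\rho_j\le\sigma/(128\kappa^2)$, and let $\D=\X-\Y_j$. By
Lemma~\ref{trim}, $\|\D\|_F\le4\kappa\rho_j$. Since $\Y_j$ depends only on
$\Omega_0,\dots,\Omega_j$, part (iv) applies conditionally to $\Omega_{j+1}$ and gives
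$\|P_{\Y_j}(A_{j+1}-I)\D\|_F\le\|\D\|_F/(32\kappa)$. The nearest point map $\Hr$ at
most doubles the distance to $\X$. With Lemma~\ref{geo}(i) we get
\[
\rho_{j+1}\le2\big\|P_{\Y_j}(A_{j+1}-I)\D-(\D-P_{\Y_j}\D)\big\|_F
\le\frac{\rho_j}4+\frac{32\kappa^2\rho_j^2}\sigma\le\frac{\rho_j}2.
\]
Thus $\rho_L\le2^{-L}\sigma/128$. The trivial bound $\|A\|\le m/p\le n^3$ now gives
\eqref{goal}.
\end{proof}

Let $x=\beta n(\log n)/(24\ep)$. For $n\ge3$, the choice $L=\lceil6\log x\rceil$ of
\cite{SWN} is admissible, because $x\ge n/(24\ep)\ge n/2$ and so
$2^L\ge x^2\ge n^2/(48\ep)$. Then $m$ is of order $\hat m\log x$, which is the sample
size in \cite[Theorem 4.10]{SWN}.

\section{Conclusion}

The local convergence of the restarted method follows from the single triangle
inequality \eqref{step}. The Gauss--Newton step is close to the error, the conjugate
gradient step is close to the Gauss--Newton step, and the retraction costs a
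second-order term. The first restarting condition alone gives a contraction. The
second is used only to bring $k_2$ into the rate.

\section{Appendix}\label{app}

\subsection{Proof of Lemma \ref{geo}}

Let $\Pi=\Id-\Y\Y^\dagger$ and $\Pi'=\Id-\Y^\dagger\Y$, so that $\Pi\Y=\Y\Pi'=0$.
Part (i) follows from
\[
\D-P_\Y\D=\Pi\X\Pi'=\Pi\X\X^\dagger\X\Pi'=\Pi\D\X^\dagger\D\Pi'.
\]
Put $\ten{K}=\Y^\dagger\Z$ and $\ten{L}=\Pi\Z\Y^\dagger$. Since $\Pi\Z\Pi'=0$, we have
$\Z=\Y\ten{K}+\ten{L}\Y$. Also
\[
\|\ten{K}\|_F+\|\ten{L}\|_F\le\|\Y^\dagger\|\big(\|\Z-\Pi\Z\|_F+\|\Pi\Z\|_F\big)
\le\sqrt2\,\|\Y^\dagger\|\,\|\Z\|_F.
\]
The tensor $\X\ten{K}+\ten{L}\X\in T_\X$ differs from $\Z$ by $\D\ten{K}+\ten{L}\D$,
which gives (ii). The tensor $(\Id+\ten{L})\Y(\Id+\ten{K})\in\Mle$ differs from
$\Y+\Z$ by $\ten{L}\Y\ten{K}=\Pi\Z\Y^\dagger\Z$, which gives (iii). \qed

\subsection{Proof of Lemma \ref{gn}}

Since $\|A\|\ge1$, \eqref{ball} gives $\|\D\|_F\le\ep\sigma/(1+\ep)$. By \eqref{weyl},
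$\Y\in\Mr$ and $\|\Y^\dagger\|\le(1+\ep)/\sigma$. Therefore
\begin{equation}\label{small}
\|A\|^{1/2}\|\D\|_F\max\{\|\X^\dagger\|,\|\Y^\dagger\|\}\le\ep/3.
\end{equation}

Let $\Z\in T_\Y$ with $\|\Z\|_F=1$, and split it orthogonally as $\Z=\Z_1+\Z_2$ with
$\Z_1=P_\X\Z$. By Lemma~\ref{geo}(ii), \eqref{crude} and \eqref{small}, both
$\|\Z_2\|_F$ and $\|\Z_2\|_A$ are at most $\sqrt2\ep/3$. Using \eqref{rip} and
$\ep\le1/12$, we get
\begin{align*}
\big|\|\Z\|_A^2-1\big|
&\le\big|\|\Z_1\|_A^2-\|\Z_1\|_F^2\big|+2\|\Z_1\|_A\|\Z_2\|_A
+\big|\|\Z_2\|_A^2-\|\Z_2\|_F^2\big|\\
&\le\ep+\tfrac{2\sqrt2}3\ep\sqrt{1+\ep}+\tfrac29\ep^2
\le\Big(1+\sqrt{1-\tfrac1{27}}+\tfrac1{54}\Big)\ep\le2\ep.
\end{align*}
As $\|\Z\|_A^2=\ip{\Z}{B\Z}$, this proves $\|B-I\|\le2\ep$.

Let $\ten{N}=\D-P_\Y\D$. By Lemma~\ref{geo}(i), \eqref{crude} and \eqref{small}, both
$\|\ten{N}\|_F$ and $\|\ten{N}\|_A$ are at most $\ep\|\D\|_F/3$. The tangent vector
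$w=h-P_\Y\D$ satisfies $Bw=P_\Y A\ten{N}$, so
$\|w\|_A^2=\ip w{A\ten{N}}\le\|w\|_A\|\ten{N}\|_A$. Hence
$\|w\|_F\le2\|w\|_A\le2\|\ten{N}\|_A$, and
$\|\D-h\|_F=\|\ten{N}-w\|_F\le\ep\|\D\|_F$. \qed

\subsection{Proof of Lemma \ref{cg}}

We work in the inner product $\ip x{By}$, with norm $|\cdot|_B$. Note that
$|x|_B\le|y|_B$ implies $|x|\le\lambda|y|$. Let $\pi_x$ be the $B$-orthogonal
projection onto $\R x$. Since $g=Bh$, the definitions read
\[
q=g-\pi_dg\ne0,\qquad s=\pi_qh,
\]
and the first two bounds follow. The vectors $q$ and $d$ are $B$-orthogonal, so
$s+\pi_dh$ is the point of their span nearest to $h$ in $|\cdot|_B$. This span
contains $g$. Hence
\[
|h-s-\pi_dh|\le\lambda|h-g|\le\lambda\delta|h|.
\]
Finally, $\pi_dh=0$ if $d=0$, and otherwise
$|\pi_dh|=|\ip gd|\,|d|/|d|_B^2\le c|g|/(1-\delta)$. \qed

\subsection{Proof of Lemma \ref{prob}}

The matrix Bernstein inequality \cite[Theorem 1.6]{Tropp} states the following. Let
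$S_j$ be finitely many independent $d_1\times d_2$ random matrices of mean zero with
$\|S_j\|\le M$, and let $v$ bound both $\|\sum\mathbb{E}S_jS_j^T\|$ and
$\|\sum\mathbb{E}S_j^TS_j\|$. Then, for $t>0$,
\[
\mathbb{P}\Big(\Big\|\sum S_j\Big\|\ge t\Big)
\le(d_1+d_2)\exp\Big(\frac{-t^2/2}{v+Mt/3}\Big).
\]
Let $F_\omega$ be fixed matrices indexed by all positions, with at most $N^2$ rows and
columns. Suppose that $\|F_\omega\|\le b$ and that $a^2$ bounds both
$\|\sum F_\omega F_\omega^T\|$ and $\|\sum F_\omega^TF_\omega\|$. Take
$S_j=p^{-1}(F_{\omega_j}-\mathbb{E}F_{\omega_j})$, $M=2b/p$ and $v=a^2/p$. With
$\theta=n_{(2)}\eta=8\beta(\log N)/p$ we obtain
\begin{equation}\label{bern}
\Big\|p^{-1}\sum_{j=1}^mF_{\omega_j}-\sum_\omega F_\omega\Big\|
\le a\sqrt\theta+b\theta,
\end{equation}
except with probability at most $2N^{2-4\beta}\le N^{-\beta}$.

We also need a consequence of incoherence. Let $\U$ be the left factor of one
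$2\mu_0$-incoherent tensor and $\V$ the right factor of a possibly different one.
Consider the orthogonal projection $P\Z=\Z-(\Id-\U\U^T)\Z(\Id-\V\V^T)$. For
$\omega=(i,j,t)$, the $k$-th block of $\overline{\Ew}$ has $c_{kt}$ in place $(i,j)$
and zeros elsewhere. Therefore
\begin{equation}\label{lev}
\|P\Ew\|_F^2\le\|\U^T\Ew\|_F^2+\|\Ew\V\|_F^2
\le\frac2{n_3}\big(\|\U^{[i]}\|_F^2+\|\V^{[j]}\|_F^2\big)
\le\nu:=\frac{8\mu_0r}{n_{(2)}}.
\end{equation}
Since $\nu\theta=8\mu_0r\eta\le1$, we have
$\sqrt{\nu\theta}+\nu\theta\le6\sqrt{\mu_0r\eta}$. We now apply \eqref{bern} four
times, writing $\Z\otimes\Z$ for the operator $\ip{\Z}{\cdot}\Z$.

(i) Take $F_\omega=\Ew\otimes\Ew$ and $a=b=1$. Then $\|A\|\le1+\sqrt\theta+\theta$.

(ii) Take $F_\omega=P_\X\Ew\otimes P_\X\Ew$. These operators sum to $P_\X$, so by
\eqref{lev} we may take $a^2=b=\nu$.

(iii) Take $F_\omega=\X_\omega\overline{\Ew}$. The orthogonality of $(c_{kt})$ gives
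$\sum\overline{\Ew}\,\overline{\Ew}^T=n_2I$ and
$\sum\overline{\Ew}^T\overline{\Ew}=n_1I$. So we may take $b=\|\X\|_\infty$ and
$a^2=n_{(1)}b^2$. As $\theta\le n_{(1)}$, \eqref{bern} and \eqref{joint} give
\[
\|A\X-\X\|\le2\sqrt{n_{(1)}\theta}\,\|\X\|_\infty
\le2\mu_1\kappa\sigma\sqrt{r\eta/n_3}.
\]
The spectral norm of $\Hr(A\X)-\X$ is at most twice this, and its block diagonal
matrix has rank at most $2rn_3$. Its Frobenius norm is thus at most
$4\sqrt2\,\mu_1r\kappa\sigma\sqrt\eta$.

(iv) Let $\D=\X-\Y$, and take $F_\omega=\D_\omega P_\Y\Ew$, viewed as a column vector.
By \eqref{lev}, $\sum\|F_\omega\|^2\le\nu\|\D\|_F^2$, and this serves as $a^2$. Now
form $P$ from the left factor of $\X$ and the right factor of $\Y$. Then $P\X=\X$ and
$P\Y=\Y$, so $|\D_\omega|=|\ip{\D}{P\Ew}|\le\sqrt\nu\,\|\D\|_F$. Hence we may take
$b=\nu\|\D\|_F$. \qed

\subsection{Proof of Lemma \ref{trim}}

Let $\rho=\|\Z-\X\|_F$. By \eqref{weyl}, $\Z=\U\ten{S}\V^T$ lies in $\Mr$ and
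$\|\Z^\dagger\|\le5/(4\sigma)$. Multiplying a tensor on the right by $\W$ increases
the norm of each horizontal slice by a factor of at most $\|\W\|$. If $\U_\X$ is the
left factor of $\X$, the horizontal slices of $\X\X^\dagger\U=\U_\X(\U_\X^T\U)$
therefore have norm at most $\tau_1$. Among all tensors with this property, $\U_*$ is
the nearest to $\U$. Since $\U=\Z\Z^\dagger\U$, it follows that
\begin{equation}\label{near}
\|\U-\U_*\|_F\le\|(\Id-\X\X^\dagger)\U\|_F
=\|(\Id-\X\X^\dagger)(\Z-\X)\Z^\dagger\U\|_F\le\frac{5\rho}{4\sigma}\le\frac14.
\end{equation}
The same bound holds for $\V-\V_*$. Trimming only shrinks the rows of each block, so
$\|\U_*\|\le1$. Also $\|\ten{S}\|\le\frac65\kappa\sigma$. Thus
\[
\|\Z-\Y\|_F=\|(\U-\U_*)\ten{S}\V^T+\U_*\ten{S}(\V-\V_*)^T\|_F\le3\kappa\rho,
\]
and $\|\Y-\X\|_F\le4\kappa\rho$.

By \eqref{near} and Weyl's inequality, the first $r_k$ columns of the $k$-th block of
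$\U_*$ have all singular values at least $3/4$, and the other columns are zero. The
same is true of $\V_*$. Hence $\Y\in\Mr$, and its left factor satisfies
$\U_\Y=\U_*(\U_*^\dagger\U_\Y)$ with $\|\U_*^\dagger\U_\Y\|\le4/3$. The horizontal
slices of $\U_\Y$ therefore have norm at most $\frac43\tau_1<\sqrt2\,\tau_1$. The
right factor is treated in the same way. \qed

\end{document}
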